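\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Sample Complexity of Federated Clustering\\ with an Unknown Number of Gaussian Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much data $G$ clients need before a server can count the distinct clusters they hold. Each client samples from an isotropic Gaussian mixture in $\mathbb{R}^d$ with weights at least $\pi$, and distinct centers are at distance at least $R\gtrsim\sqrt{\log(1/\pi)}$. We prove that
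\[
N\asymp\frac1\pi\left(\log\frac{G}{\pi\delta}+\frac{d\log(1/\pi)}{R^4}\right)
\]
samples per client are necessary and sufficient for success with probability $1-\delta$. The upper bound uses one message per client and needs no initialization, local cluster counts or weights, but its client step takes exponential time. We also analyze the \texttt{FedGEM} iteration of Ibrahim, Gebraeel and Xie. With two local steps per round and a start in a basin of essentially maximal size, it converges geometrically and reaches the optimal error for every component, with no dependence on the largest distance between centers. This improves the known guarantees for ordinary EM in the same model. Our example showing that the basin is essentially maximal disproves a conjecture of Segol and Nadler for EM.
\end{abstract}

\section{Introduction}

Suppose that several plants operate the same type of machine and that each has met only some of its failure modes. The manufacturer wants to know how many modes exist across the fleet and where each one occurs. The records are unlabeled and must stay on site. They are also scarce, since failures are rare while each record contains many measurements. The practical question is \textbf{how many records each site needs}.

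\citet{ibrahim} formalized this task and proposed \texttt{FedGEM}, a federated generalized expectation-maximization (EM) algorithm. Their main guarantee (Theorems 2 and 3 there) is that its iterates approach the true centers and that it returns the true number $K$ of clusters. They verify the hypotheses for isotropic Gaussian mixture models (GMMs). In that model, client $g$ must know its number $K_g$ of components and their weights, and must start near the truth. Up to logarithms, the guarantee requires
\[
R\gtrsim\sqrt{\min\{d,K_g\}},\qquad N\gtrsim\frac{K_g^6R_{\max}^6\,d+R_{\max}^2\,d^2}{\pi^2R^2},
\]
where $R$ and $R_{\max}$ are the smallest and largest distances between centers and $\pi$ is the smallest weight. It also assumes that the EM step lengths decay fast enough, and its final aggregation radius depends on unknown parameters.

This paper gives a \textbf{minimax optimal} guarantee for the same model, and an analysis of the \texttt{FedGEM} iteration in which the decay of the steps is proved.

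\textbf{Contributions.}
\begin{enumerate}
\item We give a one-round protocol that recovers $K$ and every client's cluster set, knowing only a lower bound $\pi$ on the weights (Theorem~\ref{thm:count}). It works at separation $R\gtrsim\sqrt{\log(1/\pi)}$ with the sample size stated in the abstract.
\item We prove that this sample size is \textbf{optimal up to an absolute constant}, jointly in $G,d,R,\pi$ and $\delta$, even for a server that sees all the raw data (Theorem~\ref{thm:lower}).
\item We prove that \texttt{FedGEM} with two or more local steps recovers $K$ with an explicit radius once $N\pi\gtrsim\log(G/(\pi\delta))+d/R^2$. If also $N\pi\gtrsim d$, it converges geometrically to a single point with optimal error (Theorem~\ref{thm:em}).
\item We show that a start within half the distance to the nearest other center, less a margin of order $\sqrt{\log(1/\pi)}$, is sufficient, and that a margin of this order is necessary (Proposition~\ref{prop:margin}).
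\end{enumerate}

\section{Related Works}

\textbf{Federated Clustering.} The one-shot method of \citet{dennis} takes the cluster counts as input. \citet{ibrahim} dispense with the global count. \citet{goyal} also dispense with the local counts through a split--merge procedure, whose recovery of $K$ they assess empirically. The debiased squared distances used by our server are familiar from feature matching \citep{collier,minasyan}, where the vectors to be matched are observed directly.

\textbf{Centralized Estimation of the Cluster Number.} \citet{gassiat} obtain minimax rates in the regime $\sqrt K R\le1$, which is the opposite of ours. For separated, linearly independent centers with condition number $\chi$, the fast spectral estimator of \citet{qing} is consistent when $R^2\gtrsim\chi^2(1/\pi+d/(N\pi))$. That work leaves the minimax lower bound open. Our results with $G=1$ determine the sample complexity throughout the regime $R^2\gtrsim\log(1/\pi)$, with no condition on the geometry of the centers.

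The closest precedent for our threshold is \citet{even}. For \emph{known} $K$ and \emph{balanced} clusters, they show that exact $K$-means clusters at the optimal separation $R^2\gtrsim\log K+\sqrt{dK\log K/N}$. \citet{banks} found this scale for detection in a Bayesian model, and our dimension lower bound uses the same truncated second moment method. We show that the scale also governs counting, under arbitrary imbalance. Our penalty is modeled on the Dirichlet process partition prior \citep{antoniak}; see \citet{broderick} for related $K$-means objectives. Its analysis uses weighted union bounds in the manner of \citet{birge}.

\textbf{Local Convergence of EM.} Building on \citet{balakrishnan}, \citet{kwon} obtain near-optimal sample size at separation $\sqrt{\log(1/\pi)}$, but with fresh samples in each iteration. For ordinary EM with known weights, \citet{segol} allow a start at almost half the separation and prove an error of $\tilde O(\pi_k^{-1}\sqrt{Kd/N})$ for a component of weight $\pi_k$. They suggest that this rate can be improved and that its logarithmic dependence on $R_{\max}$ can be removed. \citet{bing}, who also cover an unknown common covariance, obtain $\sqrt{d\log N/(N\pi)}$. Their sample size conditions carry extra powers of $K$, and they need either a bound on $R_{\max}$ or $R^2\gtrsim\log N$. With $G=1$, Theorem~\ref{thm:em} gives error $\sqrt{(d+\log(1/(\pi\delta)))/(N\pi_k)}$ as soon as $N\pi\gtrsim d+\log(1/(\pi\delta))$. Like \citet{gao} and \citet{bing}, we track a misassignment loss weighted by squared distances.

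\section{Problem Setting}

There are $G\ge1$ clients and $K$ centers $\theta_1^*,\dots,\theta_K^*\in\mathbb{R}^d$. Client $g$ holds a set $\mathcal K_g\subseteq[K]$ of $K_g\ge1$ clusters, and these sets cover $[K]$. Independently of the other clients, it observes $N$ independent samples from $\sum_{k\in\mathcal K_g}\pi_{gk}\,\mathcal N(\theta_k^*,I_d)$.

\begin{assumption}[Weights and Separation]\label{as:model}
All weights satisfy $\pi_{gk}\ge\pi$ for a known $\pi\in(0,1/4]$, and $R_{jk}:=\|\theta_j^*-\theta_k^*\|\ge R$ for all $j\ne k$.
\end{assumption}

Fix a failure probability $\delta\in(0,1/4]$ and write
\[
n=N\pi,\qquad L=\log\frac e\pi,\qquad \omega=\log\frac{8G}{\pi\delta},\qquad \rho=L+\sqrt{\frac{dL}{n}}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Structure Recovery]
A protocol \emph{recovers the cluster structure} if the components reported by each client $g$ correspond bijectively to $\mathcal K_g$, and the server groups two of them exactly when they correspond to the same center. The number of groups is then $K$.
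\end{definition}

\begin{remark}
No procedure below uses $R$ or $\delta$. A client with more than $N$ samples may set the surplus aside.
\end{remark}

\section{Overview of the Algorithm}

The algorithm has a \emph{partition stage}, which already yields the cluster structure, and a \emph{training stage}, which is \texttt{FedGEM} and refines the centers. The training stage can also be run alone from a suitable start.

\subsection{Client Computations}

\textbf{Partition Stage.} A client with data $x_1,\dots,x_N$ minimizes
\begin{equation}\label{eq:F}
F(\cB)=\sum_{B\in\cB}\Big[\sum_{i\in B}\|x_i-\bar x_B\|^2+d+50n\rho-\frac{7\rho}{L}\log\big((|B|-1)!\big)\Big]
\end{equation}
over all partitions $\cB$ of $[N]$, where $\bar x_B$ is the mean of block $B$. It sends $(\bar x_B,|B|)$ for each block of a minimizer. The factorial term makes the price of a split grow with the size of the block, as does the gain from fitting noise. This keeps large clusters whole without absorbing small ones.

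\textbf{Training Stage.} Given centers $\theta_k$ and log-weights $\alpha_k$, an EM step computes
\begin{align}
\text{\textbf{E-step:}}\quad&\gamma_{ik}=\frac{\exp(\alpha_k-\|x_i-\theta_k\|^2/2)}{\sum_l\exp(\alpha_l-\|x_i-\theta_l\|^2/2)},\label{eq:E}\\
\text{\textbf{M-step:}}\quad&W_k=\sum_i\gamma_{ik},\qquad\theta_k\leftarrow M_k=\frac1{W_k}\sum_i\gamma_{ik}x_i,\qquad\alpha_k\leftarrow\log\frac{W_k}{N}.\label{eq:M}
\end{align}
A client that knows the true weight of each component may instead hold the weights fixed, as in \citet{ibrahim}. Our results cover both versions.

In round $t$ the client takes $S$ steps from $\theta^{(t-1)}$. Let $\theta'$ and $\theta''$ be the centers before and after the last step. The uncertainty set of component $k$ is the largest ball around $\theta_k''$ on which that component's expected complete-data log-likelihood is at least its value at $\theta_k'$. \citet{ibrahim} compute it through a bi-convex program, but it has a closed form.

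\begin{proposition}[Uncertainty Set Radius]\label{prop:radius}
The uncertainty set of component $k$ has radius $\|\theta_k''-\theta_k'\|$. (Proof in Appendix~\ref{app:radius}).
\end{proposition}

\subsection{Server Computations}

In the partition stage, the server links blocks $B$ and $B'$ of different clients when
\begin{equation}\label{eq:U}
U(B,B'):=\|\bar x_B-\bar x_{B'}\|^2-\frac d{|B|}-\frac d{|B'|}\le3000\rho,
\end{equation}
and outputs the connected components.

In each training round, the server returns a point $\theta_{gk}^{(t)}$ of each uncertainty set. We allow \textbf{any} such choice, so the particular averaging rule plays no role. In the final aggregation after round $T$, the server places a ball of radius
\[
r_{\mathrm{fin}}=1+4\sqrt{d/n}
\]
around each reported $\theta_{gk}''$ and groups the components whose balls meet.

\begin{remark}
By Proposition~\ref{prop:radius}, the uncertainty set contains $\theta_k'$. When $S=1$, a server may therefore return the previous iterate forever, and the step lengths need not vanish. Theorem 2 of \citet{ibrahim}, which allows any point of the set, thus needs a further condition. We show that $S\ge2$ suffices.
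\end{remark}

\subsection{Convergence Analysis}

Let $C_0$ be a sufficiently large absolute constant. Let $R_k^g=\min_{j\in\mathcal K_g\setminus\{k\}}R_{jk}$.

\begin{assumption}[Initialization]\label{as:init}
Each client starts the training stage in one of two ways.
\begin{enumerate}
\item[(a)] It uses the centers $\bar x_B$ and weights $|B|/N$ from the partition stage.
\item[(b)] It uses $K_g$ centers with $\|\theta_{gk}^{(0)}-\theta_k^*\|\le R_k^g/2-C_0\sqrt L$ and weights in $[\pi/4,1]$, chosen independently of its sample.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of \texttt{FedGEM}]\label{thm:em}
Suppose Assumptions~\ref{as:model} and~\ref{as:init} hold, $S\ge2$, $R\ge4C_0\sqrt L$ and $n\ge C_0(\omega+d/R^2)$. With probability at least $1-\delta$, the following hold for all server choices simultaneously.
\begin{enumerate}
\item[(i)] For every $T\ge1$, the final aggregation after round $T$ recovers the cluster structure.
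\item[(ii)] If also $n\ge C_0d$, the EM step of each client $g$ has a fixed point whose centers $\hat\theta_{gk}$ satisfy
\[
\|\theta_{gk}^{(t)}-\hat\theta_{gk}\|\le\kappa^{t-1}\quad(t\ge2),\qquad\|\hat\theta_{gk}-\theta_k^*\|\le C\sqrt{\frac{d+\omega}{N\pi_{gk}}},
\]
where $\kappa=C\big((d+\omega)/n+e^{-cR^2}\big)\le1/2$.
\end{enumerate}
(Proof in Appendix~\ref{app:em}).
\end{theorem}

The error bound in (ii) is, up to a constant, the usual bound for the class means of a client that knows its labels. Our main theorem shows that counting needs still fewer samples.

\begin{theorem}[Number of Clusters Inference]\label{thm:count}
Suppose Assumption~\ref{as:model} holds, $n\ge8\omega$ and $R\ge125\sqrt\rho$. Then the partition stage \eqref{eq:F}, \eqref{eq:U} recovers the cluster structure with probability at least $1-\delta$. In particular, it does so whenever
\[
R^2\ge CL\qquad\text{and}\qquad N\ge\frac C\pi\Big(\log\frac G{\pi\delta}+\frac{dL}{R^4}\Big).
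\]
(Proof in Appendix~\ref{app:count}).
\end{theorem}

\begin{remark}
Theorem~\ref{thm:count} covers the range $\omega+dL/R^4\ll n\ll d/R^2$. There, even the labeled mean of a cluster of weight $\pi$ lies at distance about $\sqrt{d/n}\gg R$ from its center. Balls large enough to contain the true centers are then much wider than the separation, which is why \eqref{eq:U} subtracts the noise level instead.
\end{remark}

\section{Optimality for Isotropic GMMs}

\textbf{Sample Size.} Both terms in Theorem~\ref{thm:count} are necessary, including their logarithms.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $G,d\ge1$, $R>0$ and $\pi,\delta\in(0,1/4]$. Suppose an estimator with access to all samples returns $K$ with probability at least $1-\delta$ on every instance satisfying Assumption~\ref{as:model}. Then
\[
N\ge\frac c\pi\Big(\log\frac G{\pi\delta}+\frac{dL}{R^4}\Big).
\]
If $G,d\ge2$, the second term is necessary even when every $K_g$ and all local weights are known. (Proof in Appendix~\ref{app:lower}).
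\end{theorem}

\textbf{Initialization.} \citet[Section 3.1]{segol} conjectured that, for a universal $C$ and $R\ge C\sqrt{\log(K/\pi)}$, EM converges to the truth whenever each center starts at less than half the distance to its nearest neighbor. The next result refutes this. It also shows that the margin in Assumption~\ref{as:init}(b) has the right order. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{proposition}[Necessity of the Margin]\label{prop:margin}
Fix $p\in(0,1/40)$ and let $m=\Phi^{-1}(1-20p)>0$. Consider the mixture on $\mathbb{R}$ with centers $(-2R,-R,0)$ and known weights proportional to $(p^2,p,1)$. For all sufficiently large $R$, population EM started at $\theta_k^{(0)}=\theta_k^*+R/2-m$ satisfies
\[
\theta^{(t)}\in\mathcal T:=[-1.1R,-0.9R]\times[-0.1R,0.1R]^2\qquad\text{for all }t\ge1.
\]
The same holds for sample EM with probability tending to one as $N\to\infty$. If $\pi$ is the smallest weight, then $m\sim\sqrt{\log(1/\pi)}$ as $p\to0$. (Proof in Appendix~\ref{app:margin}).
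\end{proposition}

\section{Conclusions}

We determined the number of samples per client needed to count well-separated isotropic Gaussian clusters, up to an absolute constant. One message per client is enough to match a server that holds all the data. We also showed that two local steps make \texttt{FedGEM} converge geometrically with optimal error from an essentially maximal basin. Limitations are discussed in Appendix~\ref{app:lim}.

\appendix

\section{Supplementary Theoretical Results and Analysis}

This appendix concerns one client. We drop $g$, number its components $1,\dots,K$ with $K\le1/\pi$, and write $R_k$ for $R_k^g$. Thus $x_i=\theta_{y_i}^*+z_i$, where the $y_i$ are the labels and the $z_i$ are the rows of a standard Gaussian $N\times d$ matrix $Z$. The true partition $\cB^*$ has classes $B_k^*=\{i:y_i=k\}$ of sizes $N_k$. If $n\ge8\omega$, Chernoff's bound gives
\begin{equation}\label{eq:sizes}
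N_k\ge N\pi_k/2\ge n/2\quad\text{for all }k,
\end{equation}
except with probability $Ke^{-\omega}$. Lemmas~\ref{lem:kraft}--\ref{lem:lip} are conditional on labels that satisfy \eqref{eq:sizes}.

\begin{lemma}[Gaussian Tails]\label{lem:gauss}
For a fixed matrix $A$ of suitable size and $u>0$, each of the following holds with probability at least $1-e^{-u}$:
\begin{enumerate}
\item[(a)] $\langle A,Z\rangle\le\|A\|_F\sqrt{2u}$;
\item[(b)] $\|AZ\|_F\le\|A\|_F(\sqrt d+\sqrt{2u})$;
\item[(c)] $\tr(Z^\top AZ)\le d\tr A+2\|A\|_F\sqrt{du}+2\|A\|_{\op}u$;
\item[(d)] $\|Z\|_{\op}\le\sqrt N+\sqrt d+\sqrt{2u}$.
\end{enumerate}
\end{lemma}

These bounds are standard. Parts (a) and (b) are Gaussian concentration, and (c) is the sub-gamma bound for a Gaussian quadratic form, applied to the symmetric part of $A$ \citep[Chapters 2 and 5]{blm}. Part (d) is in \citet{ds}.

\subsection{Analysis of the Partition Stage}

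Give each block of a partition $\cB$ its most frequent label, breaking ties by a fixed rule. Call a point \emph{misplaced} if its label differs from that of its block. Let $m$ be the number of blocks, $r$ the number of misplaced points, and
\[
E(\cB)=\sum_k\log\big((N_k-1)!\big)-\sum_{B\in\cB}\log\big((|B|-1)!\big).
\]

\begin{lemma}[Weighted Count of Partitions]\label{lem:kraft}
If $n\ge8\omega$, then $\sum_{\cB}e^{-E(\cB)}\pi^{m-K+2r}\le e^{5n}$.
\end{lemma}

\begin{proof}
Give a partition the weight $\prod_B\pi\,(|B|-1)!$. Inserting a point into a block $B$ multiplies the weight by $|B|$, and opening a new block multiplies it by $\pi$. Hence the partitions of a $j$-element set have total weight $\pi^{(j)}=\pi(\pi+1)\cdots(\pi+j-1)$, with $\pi^{(0)}=1$.

Deleting the misplaced points of $\cB$ leaves $m$ blocks, each inside a true class. Summing over all ways to reinsert $r$ given points into existing blocks multiplies the weight by at most $N^r$. The sum in the lemma is therefore at most
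\[
\prod_k\ \sum_{s=0}^{N_k}\binom{N_k}{s}(N\pi^2)^s\frac{\pi^{(N_k-s)}}{\pi\,(N_k-1)!}.
\]
We claim that the term with index $s$ is at most $e^{\pi N_k}(4N\pi^2)^s/s!$. For $s<N_k$, this follows from $\pi^{(j)}\le\pi\,(j-1)!\,e^{\pi j}$ and $N_k/(N_k-s)\le s+1\le4^s$. For $s=N_k$, the term equals $(s/\pi)(N\pi^2)^s/s!$, and $s/\pi\le4^s$ because $s\ge n/2\ge4\log(1/\pi)$. The product is thus at most $\exp(\pi N+4KN\pi^2)\le e^{5n}$.
\end{proof}

For $B\subseteq[N]$, write $\bar\theta_B=|B|^{-1}\sum_{i\in B}\theta_{y_i}^*$.

\begin{lemma}[Local Partition Recovery]\label{lem:partition}
Suppose $n\ge8\omega$ and $R^2\ge2688\rho$. With probability at least $1-2e^{-n}$, every minimizer of $F$ has exactly $K$ blocks, which can be numbered so that
\[
|B_k\triangle B_k^*|\le\frac n8,\qquad\|\bar\theta_{B_k}-\theta_k^*\|^2\le448\rho,\qquad\sum_k\sum_{i\in B_k}R_{y_ik}^2\le504n\rho.
\]
\end{lemma}

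\begin{proof}
\textbf{Deterministic bounds.} Let $P$ and $P^*$ be the orthogonal projections of $\mathbb{R}^N$ onto the vectors that are constant on the blocks of $\cB$ and of $\cB^*$. Let $\Theta$ have rows $\theta_{y_i}^*$, and put
\[
N_{Bk}=|B\cap B_k^*|,\qquad V=\|(I-P)\Theta\|_F^2,\qquad\Gamma=\sum_{B,k}N_{Bk}\Big(1-\frac{N_{Bk}}{|B|}\Big).
\]
Since $\sum_kN_{Bk}^2/|B|\le\max_kN_{Bk}$ and $V=\sum_B\frac1{2|B|}\sum_{j,k}N_{Bj}N_{Bk}R_{jk}^2$, we have
\begin{equation}\label{eq:gini}
r\le\Gamma\le2V/R^2.
\end{equation}
Next, $\tr(PP^*)=\sum_{B,k}N_{Bk}^2/(|B|N_k)$, so \eqref{eq:sizes} gives $K-\tr(PP^*)\le2\Gamma/n$. Also $\tr(PP^*)\le m$ and $\|P-P^*\|_F^2=m+K-2\tr(PP^*)$. Hence
\begin{equation}\label{eq:proj}
K-m\le2\Gamma/n,\qquad\|P-P^*\|_F^2\le m-K+4\Gamma/n.
\end{equation}

\textbf{Noise bounds.} Put $\tau=\rho/L$, so that $1\le\tau\le\rho$ and $d/\tau\le n\rho$. Put
\[
u_\cB=E(\cB)+(m-K+2r)\log(1/\pi)+6n.
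\]
By Lemma~\ref{lem:kraft}, $\sum_\cB e^{-u_\cB}\le e^{-n}$; in particular every $u_\cB$ is positive. We apply Lemma~\ref{lem:gauss}(a) and (c), using $\|P-P^*\|_{\op}\le1$. With probability at least $1-2e^{-n}$, for all $\cB$,
\begin{align*}
2\langle(I-P)\Theta,Z\rangle&\ge-2\sqrt{2Vu_\cB}\ge-V/2-4u_\cB,\\
\tr\big(Z^\top(P-P^*)Z\big)&\le d(m-K)+n\rho\|P-P^*\|_F^2+(\tau+2)u_\cB.
\end{align*}

\textbf{Comparison with the truth.} Expanding the sums of squares gives
\[
F(\cB)-F(\cB^*)=V+2\langle(I-P)\Theta,Z\rangle-\tr\big(Z^\top(P-P^*)Z\big)+(d+50n\rho)(m-K)+7\tau E(\cB).
\]
Insert the noise bounds and use $(\tau+6)u_\cB\le7\tau u_\cB$. The terms in $E(\cB)$ cancel, and \eqref{eq:gini} and \eqref{eq:proj} yield
\[
F(\cB)-F(\cB^*)\ge V/2-18\rho\Gamma-42n\rho+\lambda(m-K),
\]
where $\lambda=49n\rho-7\tau\log(1/\pi)\in[48n\rho,50n\rho]$. By \eqref{eq:proj}, $\lambda(m-K)\ge48n\rho(m-K)_+-100\rho\Gamma$. By \eqref{eq:gini}, $118\rho\Gamma\le V/4$. A minimizer therefore satisfies
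\[
V/4+48n\rho\,(m-K)_+\le42n\rho.
\]
Thus $m\le K$, $V\le168n\rho$ and $r\le336n\rho/R^2\le n/8$.

Each true class has more than $r$ points, so each label is the label of some block. Hence $m=K$, and the block $B_k$ with label $k$ satisfies $|B_k\triangle B_k^*|\le r$. In particular $|B_k\cap B_k^*|\ge\max\{3n/8,|B_k|/2\}$. Let $V_k=\sum_{i\in B_k}\|\theta_{y_i}^*-\bar\theta_{B_k}\|^2$, so that $\sum_kV_k=V$. Then $|B_k\cap B_k^*|\,\|\bar\theta_{B_k}-\theta_k^*\|^2\le V_k$, which gives the second claim. The third follows from $\sum_{i\in B_k}R_{y_ik}^2=V_k+|B_k|\,\|\bar\theta_{B_k}-\theta_k^*\|^2\le3V_k$.
\end{proof}

\subsection{Analysis of the EM Step}

Throughout this subsection $K\ge2$, $R\ge4C_0\sqrt L$ and $n\ge C_0(\omega+d/R^2)$. The constants $C$ do not depend on $C_0$, which is chosen last. Put
\[
\eta=10^{-4},\qquad\xi=Ne^{-\eta R^2/2},\qquad D=d+\omega+\xi,\qquad\epsilon_k=\sqrt{\frac{d+\omega}{N\pi_k}}.
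\]
For large $C_0$,
\begin{equation}\label{eq:small}
\xi/n\le\pi e^{-\eta R^2/4},\qquad D\le3nR^2/C_0,\qquad\rho\le2R^2/C_0.
\end{equation}

Let $\bar x_k=\theta_k^*+\bar z_k$ be the mean of the true class $B_k^*$. Except with probability $(K+1)e^{-\omega}$,
\begin{gather}
\|\bar z_k\|\le3\epsilon_k\le R/20\quad\text{for all }k,\label{eq:means}\\
\Big\|\sum_iw_iz_iz_i^\top\Big\|_{\op}\le9\Big(D+R^2\sum_iw_i\Big)\quad\text{for all }w\in[0,1]^N.\label{eq:op}
\end{gather}
Indeed, \eqref{eq:means} is Lemma~\ref{lem:gauss}(b). By convexity it suffices to prove \eqref{eq:op} when $w$ is the indicator of a set $J$. For this, apply Lemma~\ref{lem:gauss}(d) to the rows in $J$ with $u_J=R^2|J|+\xi+\omega$, and note that $\sum_Je^{-u_J}\le e^{-\omega}$. We work on this event from now on.

We measure perturbations in the norm $\|\Delta\|_*^2=\sum_k\|\Delta_k\|^2/R_k^2$. With $\mathcal A=[\log(\pi/4),0]^K$, define the compact convex sets
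\begin{align*}
\cD&=\{(\theta^*+s\bar z+\Delta,\ \alpha):s\in[0,1],\ \|\Delta\|_*\le1/20,\ \alpha\in\mathcal A\},\\
\cD_0&=\{(\bar x+\Delta,\ \alpha):\|\Delta\|_*\le1/60,\ \alpha\in\mathcal A\}\subseteq\cD.
\end{align*}
All components share a single perturbation budget, which is what keeps factors of $K$ out of the sample size. On $\cD$ we have $\|\theta_k-\theta_k^*\|\le R_k/10$. For any $\theta$, any $\alpha\in\mathcal A$ and $j=y_i$, the E-step satisfies
\begin{equation}\label{eq:gamma}
\gamma_{ik}\le\frac4\pi\exp\Big(\langle z_i,\theta_k-\theta_j\rangle-\tfrac12\|\theta_j^*-\theta_k\|^2+\tfrac12\|\theta_j^*-\theta_j\|^2\Big).
\end{equation}
For any matrix $\gamma$ whose rows are probability vectors, define
\[
\ell=\sum_{i,k}\gamma_{ik}R_{y_ik}^2,\qquad h=\sum_{i,k}\gamma_{ik}\frac{R_{y_ik}}{R_k},\qquad w_{ik}=|\gamma_{ik}-\one\{y_i=k\}|,\qquad s_k=\sum_iw_{ik}.
\]
Since $R_{kk}=0$ and $R_{jk}\ge R_k\ge R$ for $j\ne k$, we have $\sum_ks_k\le2h\le2\ell/R^2$.

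\begin{lemma}[Uniform E-Step Bound]\label{lem:loss}
Outside a further event of probability $3e^{-\omega}$, the E-step at every point of $\cD$ has $\ell\le CD$.
\end{lemma}

\begin{proof}
A \emph{pattern} is a set $J\subseteq[N]$ with $|J|\le n$, together with a label $k_i\ne y_i$ for each $i\in J$. Put $Q=\sum_{i\in J}R_{y_ik_i}^2$ and $u=\eta Q+\xi+\omega$. The sum of $e^{-u}$ over all patterns is at most $(1+Ke^{-\eta R^2})^Ne^{-\xi-\omega}\le e^{-\omega}$.

Let $a_k\in\mathbb{R}^N$ have entries $\one\{k_i=k\}-\one\{y_i=k\}$ on $J$ and zero elsewhere. For $\theta=\theta^*+s\bar z+\Delta$,
\begin{equation}\label{eq:three}
\sum_{i\in J}\langle z_i,\theta_{k_i}-\theta_{y_i}\rangle=\sum_k\langle Z^\top a_k,\theta_k^*\rangle+\sum_k\langle Z^\top a_k,\Delta_k\rangle+s\sum_k\langle Z^\top a_k,\bar z_k\rangle.
\end{equation}
We bound the three sums by Lemma~\ref{lem:gauss}, for all patterns at once.
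\begin{itemize}
\item The first is centered Gaussian with variance $Q$, so it is at most $\sqrt{2Qu}$.
\item The matrix with rows $R_ka_k^\top$ has squared Frobenius norm at most $2Q$. By Cauchy--Schwarz and part (b), the second sum is at most $\sqrt{2Q}(\sqrt d+\sqrt{2u})/20$ for all $\|\Delta\|_*\le1/20$.
\item The third is $\tr(Z^\top AZ)$ with $A=\sum_k\one_{B_k^*}a_k^\top/N_k$. Here $\tr A=-\sum_{i\in J}1/N_{y_i}\le0$, and $\|A\|_F^2=\sum_k\|a_k\|^2/N_k\le4|J|/n\le4\min\{1,Q/(nR^2)\}$. Since $d\le nR^2$, part (c) bounds it by $4\sqrt{Qu}+4u$.
\end{itemize}
So, uniformly over $\cD$, \eqref{eq:three} is at most $6\sqrt{Qu}+\sqrt{Qd}+4u\le0.07Q+7\sqrt{QD}+4D$.

Now fix a point of $\cD$. Call a pair $(i,k)$ with $k\ne y_i$ \emph{bad} if $\langle z_i,\theta_k-\theta_{y_i}\rangle>R_{y_ik}^2/5$. A pattern made of bad pairs has $Q/5\le0.07Q+7\sqrt{QD}+4D$, hence $Q\le CD$. By \eqref{eq:small}, it has $|J|\le CD/R^2<\lfloor n\rfloor$. Fewer than $\lfloor n\rfloor$ indices belong to a bad pair, since otherwise we could form such a pattern with exactly $\lfloor n\rfloor$ indices. We may therefore form the pattern that takes, for every such index, the bad label with the largest $R_{y_ik}$. This shows that bad pairs contribute at most $CD$ to $\ell$.

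For the other pairs, the last two terms of the exponent in \eqref{eq:gamma} sum to at most $-0.4R_{y_ik}^2$, so $\gamma_{ik}\le(4/\pi)e^{-R_{y_ik}^2/5}$. These pairs contribute at most $4N\pi^{-2}R^2e^{-R^2/5}\le\xi$.
\end{proof}

We add the event of Lemma~\ref{lem:loss} to our standing event. Let $\Psi$ denote the EM step as a map of $\vartheta=(\theta,\alpha)$. In the version with known weights, its second component is the constant $(\log\pi_k)_k$.

\begin{lemma}[Invariance]\label{lem:inv}
If $h\le\eta n$, the M-step applied to $\gamma$ has $W_k\ge N\pi_k/4$ for all $k$, and its output lies in $\cD_0$. In particular $\Psi(\cD)\subseteq\cD_0$. Moreover, at every point of $\cD$,
\begin{equation}\label{eq:oracle}
\Big(\sum_kW_k^2\|M_k-\bar x_k\|^2\Big)^{1/2}\le\frac{CD}R,
\end{equation}
and $\Psi(\cD)$ has Euclidean diameter at most $CD/n$.
\end{lemma}

\begin{proof}
We have $|W_k-N_k|\le s_k\le2\eta n$. Hence $W_k\ge N\pi_k/4$ and the new log-weights lie in $\mathcal A$. Next,
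\[
W_k(M_k-\bar x_k)=\sum_i\big(\gamma_{ik}-\one\{y_i=k\}\big)\big(\theta_{y_i}^*-\theta_k^*+z_i-\bar z_k\big).
\]
By Cauchy--Schwarz and \eqref{eq:op}, the terms in $z_i$ sum to a vector of norm at most $3\sqrt{s_k(D+R^2s_k)}$. Together with \eqref{eq:means}, this gives
\begin{equation}\label{eq:mstep}
W_k\|M_k-\bar x_k\|\le\sum_i\gamma_{ik}R_{y_ik}+4Rs_k+3\sqrt{s_kD}.
\end{equation}
Divide by $W_kR_k$ and take the Euclidean norm over $k$. Since $D\le\eta nR^2$,
\[
\|M-\bar x\|_*\le\frac4n\Big(9h+\frac{3\sqrt{2hD}}R\Big)\le54\eta\le\frac1{60}.
\]

On $\cD$, Lemma~\ref{lem:loss} and \eqref{eq:small} give $h\le CD/R^2\le\eta n$, so $\Psi(\cD)\subseteq\cD_0$. Inserting $\sum_{i,k}\gamma_{ik}R_{y_ik}\le\ell/R$ and $\sum_ks_k\le2\ell/R^2$ into \eqref{eq:mstep} proves \eqref{eq:oracle}. The diameter bound follows from \eqref{eq:oracle} and $|\log(W_k/N_k)|\le4s_k/n$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:lip}
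The map $\Psi$ is $(CD/n)$-Lipschitz on $\cD$ in the Euclidean norm.
\end{lemma}

\begin{proof}
We write the derivative as a posterior covariance, as in \citet{louis}. Let dots denote derivatives in a unit direction $(v,\beta)$, and let $(v',\beta')$ be another unit vector. Put
\[
a_{ik}=\langle x_i-\theta_k,v_k\rangle+\beta_k,\qquad b_{ik}=\langle x_i-M_k,v_k'\rangle+\beta_k'.
\]
Then $\dot\gamma_{ik}=\gamma_{ik}(a_{ik}-\sum_l\gamma_{il}a_{il})$ and $W_k\dot M_k=\sum_i\dot\gamma_{ik}(x_i-M_k)$. Therefore
\begin{equation}\label{eq:cov}
\sum_k\big(W_k\langle\dot M_k,v_k'\rangle+\dot W_k\beta_k'\big)=\sum_i\operatorname{Cov}_{k\sim\gamma_i}(a_{ik},b_{ik}).
\end{equation}
A variance is at most the second moment about $a_{iy_i}$, so
\[
\sum_i\operatorname{Var}_{k\sim\gamma_i}(a_{ik})\le2\sum_{i,k}w_{ik}a_{ik}^2\le6\sum_{i,k}w_{ik}\big(\langle z_i,v_k\rangle^2+\|\theta_{y_i}^*-\theta_k\|^2\|v_k\|^2+\beta_k^2\big).
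\]
Since $\|\theta_k-\theta_k^*\|\le R_k/10$, we have $\sum_iw_{ik}\|\theta_{y_i}^*-\theta_k\|^2\le2\ell$ for each $k$. Also $R^2s_k\le2\ell$. By \eqref{eq:op} and Lemma~\ref{lem:loss}, the last display is at most $CD$. The same bound holds for $b$, because $\|M_k-\theta_k^*\|\le R_k/10$ by Lemma~\ref{lem:inv}.

By Cauchy--Schwarz, \eqref{eq:cov} is at most $CD$. As $W_k\ge n/4$, the vector $(\dot M_k,\dot W_k/W_k)_k$ has norm at most $CD/n$. This vector is the derivative of $\Psi$; with known weights its second part is replaced by zero. Convexity of $\cD$ completes the proof.
\end{proof}

The last two lemmas are unconditional: the probability is over both labels and noise.

\begin{lemma}[First Step]\label{lem:first}
Under Assumption~\ref{as:init}(b), the first E-step has $h\le\eta n$ with probability at least $1-e^{-\omega}$.
\end{lemma}

\begin{proof}
Fix the start $\theta$, and let $y_i=j\ne k$. Put $a=\|\theta_j^*-\theta_j\|$, $b=\|\theta_j^*-\theta_k\|$ and $m_{jk}=C_0\sqrt L+(R_{jk}-R_k)/4$. Then
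\[
b-a\ge R_{jk}-R_k/2-R_j/2+2C_0\sqrt L\ge2m_{jk},\qquad\|\theta_k-\theta_j\|\le a+b.
\]
Except with probability $e^{-m_{jk}^2/8}$, we have $\langle z_i,\theta_k-\theta_j\rangle\le(a+b)m_{jk}/2$. In that case the exponent in \eqref{eq:gamma} is at most $-(a+b)m_{jk}/2\le-m_{jk}^2$. Hence $\E[\gamma_{ik}\mid y_i=j]\le(5/\pi)e^{-m_{jk}^2/8}$.

Write $h=\sum_ih_i$, a sum of independent terms. Since $R_k\ge4$, we have $R_{jk}/R_k\le1+m_{jk}$. Convexity then gives $e^{h_i}\le1+\sum_{k\ne j}\gamma_{ik}e^{1+m_{jk}}$, so
\[
\E e^{h_i}\le1+5\pi^{-2}\sup_{v\ge C_0\sqrt L}e^{1+v-v^2/8}\le1+\eta\pi/2.
\]
By Markov's inequality, $\mathbb P(h>\eta n)\le e^{-\eta n/2}\le e^{-\omega}$.
\end{proof}

Let $\vartheta^*=(\theta_k^*,\log\pi_k)_k$, which belongs to $\cD$.

\begin{lemma}[One Step from the Truth]\label{lem:truth}
Suppose $n\ge C_0d$. With probability at least $1-Ke^{-\omega}$, the EM step at $\vartheta^*$ satisfies $W_k\|M_k-\theta_k^*\|+|W_k-N\pi_k|\le CN\pi_k\epsilon_k$ for all $k$.
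\end{lemma}

\begin{proof}
Let $Y_i=\gamma_{ik}\cdot(x_i-\theta_k^*,1)\in\mathbb{R}^{d+1}$. At the true parameter, $\E[\gamma_{ik}f(x_i)]=\pi_k\E f(\theta_k^*+z_i)$ for any integrable $f$. By convexity, $e^{\gamma a}\le1+\gamma(e^a-1)$ for $\gamma\in[0,1]$. So for $(v,\beta)$ of norm $\epsilon_k\le1$,
\[
\E e^{\langle(v,\beta),Y_i\rangle}\le1+\pi_k\big(e^{\beta+\|v\|^2/2}-1\big)\le\exp\big(\pi_k\beta+C\pi_k\epsilon_k^2\big).
\]
Thus the projection of $\sum_iY_i-(0,N\pi_k)$ on a fixed unit vector exceeds $C'N\pi_k\epsilon_k$ with probability at most $e^{-(C'-C)(d+\omega)}$. Take $C'=C+4$, and apply a union bound over $k$ and over a $1/2$-net of the unit sphere with at most $5^{d+1}$ points.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:radius}}\label{app:radius}

\begin{proof}
Up to an additive constant, the objective of component $k$ at a point $v$ is $-\frac12\sum_i\gamma_{ik}\|x_i-v\|^2$. This equals a constant minus $\frac12W_k\|v-\theta_k''\|^2$, and $W_k>0$. It is at least its value at $\theta_k'$ exactly when $\|v-\theta_k''\|\le\|\theta_k'-\theta_k''\|$.
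\end{proof}

\subsection{Proof of Theorem~\ref{thm:em}}\label{app:em}

\begin{proof}
Fix a client. If $K_g=1$, every step returns the sample mean, the uncertainty set is a point, and Lemma~\ref{lem:gauss}(b) gives the error bounds needed below. So let $K_g\ge2$.

We intersect the events \eqref{eq:sizes}, \eqref{eq:means} and \eqref{eq:op}, the event of Lemma~\ref{lem:loss}, that of Lemma~\ref{lem:partition} or Lemma~\ref{lem:first} according to the start, and for (ii) that of Lemma~\ref{lem:truth}. Lemma~\ref{lem:partition} applies by \eqref{eq:small}. The total failure probability is at most $(3K_g+5)e^{-\omega}\le\delta/G$. None of these events involves the server.

\textbf{The iterates stay in $\cD$.} Start (a) is the M-step of the hard assignment given by the partition. By Lemma~\ref{lem:partition} and \eqref{eq:small}, this assignment has $h\le504n\rho/R^2\le\eta n$. For start (b), the first E-step has $h\le\eta n$ by Lemma~\ref{lem:first}. In both cases, Lemma~\ref{lem:inv} places the output of every EM step of round one in $\cD_0$.

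Since $S\ge2$, the last two local iterates $\vartheta'$ and $\vartheta''$ are both such outputs. By Proposition~\ref{prop:radius}, any choice of the server satisfies
\[
\|\theta^{(1)}-\bar x\|_*\le\|\theta''-\bar x\|_*+\|\theta''-\theta'\|_*\le3/60,
\]
so $\vartheta^{(1)}\in\cD$. By induction, in every round $\vartheta',\vartheta''\in\cD_0$ and $\vartheta^{(t)}\in\cD$.

\textbf{Part (i).} In every round $\vartheta''=\Psi(\vartheta')$ with $\vartheta'\in\cD$. By \eqref{eq:means} and \eqref{eq:oracle},
\begin{equation}\label{eq:err}
\|\theta_k''-\theta_k^*\|\le3\epsilon_k+\frac{CD}{RN\pi_k}.
\end{equation}
For large $C_0$ we have $Cd/(Rn)\le\sqrt{d/n}$ and $3\sqrt{\omega/n}+C(\omega+\xi)/(Rn)\le1$. The right side of \eqref{eq:err} is thus at most $r_{\mathrm{fin}}$, and $r_{\mathrm{fin}}\le1+4R/\sqrt{C_0}<R/4$. Balls belonging to the same center all contain it. Estimates of different centers are more than $R-2r_{\mathrm{fin}}-\varepsilon>2r_{\mathrm{fin}}$ apart for small $\varepsilon>0$, so their balls are disjoint.

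\textbf{Part (ii), convergence.} Let $\kappa_0=CD/n$ bound both the Lipschitz constant of $\Psi$ on $\cD$ and the diameter of $\Psi(\cD)$. By \eqref{eq:small}, $3\kappa_0\le\kappa\le1/2$ for suitable constants in $\kappa$ and large $C_0$. Banach's theorem gives a unique fixed point $\hat\vartheta\in\cD$. Put $e_t=\|\vartheta^{(t)}-\hat\vartheta\|$. In a round $t\ge2$,
\[
e_t\le\|\vartheta''-\hat\vartheta\|+\|\vartheta''-\vartheta'\|\le(2\kappa_0^S+\kappa_0^{S-1})e_{t-1}\le\kappa e_{t-1}.
\]
In round two, $\vartheta'$, $\vartheta''$ and $\hat\vartheta$ all lie in $\Psi(\cD)$, so the first inequality also gives $e_2\le2\kappa_0$. Hence $e_t\le\kappa^{t-1}$.

\textbf{Part (ii), accuracy.} The bound \eqref{eq:err} also holds for $\hat\theta_k$. If $\xi\le d+\omega$, it gives $\|\hat\theta_k-\theta_k^*\|\le3\epsilon_k+C\epsilon_k^2\le C\epsilon_k$.

If instead $\xi>d+\omega$, then $\kappa_0\le C\xi/n\le\pi/2$ by \eqref{eq:small}. By Lemma~\ref{lem:truth} and $W_k\ge N\pi_k/4$, the $k$th component of $\Psi(\vartheta^*)-\vartheta^*$ has norm at most $C\epsilon_k$. Using $\sum_l1/\pi_l\le\pi^{-2}$,
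\[
\|\hat\vartheta-\Psi(\vartheta^*)\|\le\frac{\kappa_0}{1-\kappa_0}\|\Psi(\vartheta^*)-\vartheta^*\|\le C\pi\Big(\sum_l\epsilon_l^2\Big)^{1/2}\le C\sqrt{\frac{d+\omega}N}\le C\epsilon_k.
\]
The triangle inequality in component $k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

\begin{proof}
Condition on labels that satisfy \eqref{eq:sizes} at every client. Call a set of a client's indices a \emph{candidate} if its symmetric difference with one of that client's true classes has at most $n/8$ elements. There are at most $G/\pi$ true classes in total, and each has at most $(8eN/n)^{n/8}\le e^{nL/2}$ candidates. Every candidate has at least $3n/8$ elements.

For fixed candidates $B$ and $B'$ at different clients, $\bar x_B-\bar x_{B'}=\mu+\sigma z$. Here $\mu=\bar\theta_B-\bar\theta_{B'}$, $\sigma^2=1/|B|+1/|B'|\le6/n$, and $z$ is standard Gaussian. Apply Lemma~\ref{lem:gauss}(a) and (c) with both signs and $u=2nL$. Except with probability $4e^{-2nL}$,
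\begin{equation}\label{eq:match}
\big|U(B,B')-\|\mu\|^2\big|\le2\sigma\|\mu\|\sqrt{2u}+2\sigma^2(\sqrt{du}+u)\le\tfrac12\|\mu\|^2+72\rho.
\end{equation}
Now take a union bound. The event \eqref{eq:sizes} and the conclusion of Lemma~\ref{lem:partition} hold at all clients, and \eqref{eq:match} holds for all pairs of candidates, except with probability
\[
(G/\pi)e^{-\omega}+2Ge^{-n}+4(G/\pi)^2e^{-nL}\le\delta.
\]

On this event each client reports one block for each of its clusters, and every reported block is a candidate. If two blocks belong to the same center, then $\|\mu\|^2\le4\cdot448\rho$, and \eqref{eq:match} gives $U\le2760\rho$. If they belong to different centers, then $\|\mu\|\ge R-2\sqrt{448\rho}\ge82\sqrt\rho$, and \eqref{eq:match} gives $U\ge3290\rho$. So the rule \eqref{eq:U} links exactly the right pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

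\begin{proof}
Suppose two priors on instances give different values of $K$. Since $\delta\le1/4$, the resulting laws of the data must be at total variation distance at least $1/2$. We bound the two terms separately.

\textbf{The logarithmic term.} Let $J=\lfloor1/(2\pi)\rfloor\ge2$ and $w=1/(2J)\in[\pi,2\pi]$. In the base instance, each client has $2J$ centers of its own, each of weight $w$, arranged in $J$ pairs. All centers are $R$-separated. In instance $(g,j)$, the weights of pair $j$ at client $g$ become $(2w,0)$, which lowers $K$ by one. We reveal the labels, which can only help the estimator.

The likelihood ratio of instance $(g,j)$ to the base instance is $\Lambda_{gj}=\prod_i(1+f_j(y_{gi}))$. Here $f_j$ equals $1$ and $-1$ on the two members of pair $j$, and $0$ elsewhere. Under the base instance, $\E\Lambda_{gj}^2=(1+2w)^N\le e^{4n}$, and $\E\Lambda_{gj}\Lambda_{g'j'}=1$ for $(g,j)\ne(g',j')$. The uniform mixture of the alternatives therefore has $\chi^2$-divergence at most $e^{4n}/(GJ)$ from the base instance. Total variation at least $1/2$ forces $\chi^2\ge1$, so $4n\ge\log(G/(4\pi))$.

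Next, the base instance and instance $(1,1)$ coincide as measures on the event that client 1 draws no sample from pair 1. This event has probability $(1-2w)^N\ge e^{-8n}$, so $2\delta\ge e^{-8n}$. Adding the two bounds and using $G/(\pi\delta)\ge16$,
\[
12n\ge\log\frac G{8\pi\delta}\ge\frac14\log\frac G{\pi\delta}.
\]

\textbf{The dimension term.} Let $P_0=\mathcal N(0,I_d)$ and
\[
P_\mu=(1-2\pi)P_0+\pi\,\mathcal N(\mu,I_d)+\pi\,\mathcal N(-\mu,I_d),
\]
where $\mu$ is uniform on $\{\pm R/\sqrt d\}^d$. We claim that
\begin{equation}\label{eq:tv}
nR^4\le10^{-6}dL\quad\Longrightarrow\quad\mathrm{TV}\big(\E_\mu P_\mu^{\otimes N},P_0^{\otimes N}\big)\le0.1.
\end{equation}

Write $x_i=v_i\mu+z_i$ with $v_i\in\{0,\pm1\}$. The likelihood ratio $\Lambda$ is an average over $(v,\mu)$ of Gaussian likelihood ratios. Let $\tilde\Lambda\le\Lambda$ be the part of this average in which $v$ has at most $s=800n$ nonzero entries. By Markov's inequality, $\E_0\tilde\Lambda\ge1-1/400$. Let $(v',\mu')$ be an independent copy of $(v,\mu)$, and put $H=\langle v,v'\rangle$ and $a=R^4/(2d)$. Averaging over $\mu$ and $\mu'$ gives
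\[
\E_0\tilde\Lambda^2\le\E\big[\one\{|H|\le s\}e^{H\langle\mu,\mu'\rangle}\big]\le\E\big[\one\{|H|\le s\}e^{aH^2}\big].
\]
For $\lambda\ge0$,
\[
\E e^{\lambda H}=\big(1+4\pi^2(\cosh\lambda-1)\big)^N\le\exp(2n\pi\lambda^2e^\lambda).
\]
Let $b=L/(2s)$. For $0\le t\le s$, take $\lambda=bt\le L/2$. Then $2n\pi e^\lambda b\le Le^{1-L/2}/800\le1/2$, so $\mathbb P(|H|\ge t)\le2e^{-bt^2/2}$. The hypothesis in \eqref{eq:tv} gives $a/b\le1/1250$. Therefore
\[
\E_0\tilde\Lambda^2\le1+\int_0^s4at\,e^{-(b/2-a)t^2}\,dt\le1+\frac{4a}{b-2a}\le1+\frac1{200}.
\]
It follows that $\E_0(\tilde\Lambda-1)^2\le1/100$. The total variation equals $\E_0(1-\Lambda)_+\le\E_0|1-\tilde\Lambda|\le0.1$, which proves \eqref{eq:tv}.

Give client 1 either $P_0$ or $P_\mu$, and give any other clients a fixed distant Gaussian. The two values of $K$ differ by two, so \eqref{eq:tv} forces $nR^4>10^{-6}dL$.

\textbf{Known local counts and weights.} Draw $\mu$ and $\mu'$ independently as above, but on two disjoint sets of $\lfloor d/2\rfloor$ coordinates, each with norm $R$. Give clients 1 and 2 either $(P_\mu,P_\mu)$ or $(P_\mu,P_{\mu'})$, and keep the other clients as before. The local counts and weights agree in the two cases, all distinct centers are $R$-separated, and the values of $K$ differ by two. Suppose $2nR^4\le10^{-6}\lfloor d/2\rfloor L$. By \eqref{eq:tv}, applied with $2N$ and with $N$ samples, the two laws of these clients' data are within $0.1$ and $0.2$ of $P_0^{\otimes2N}$. They are then within $0.3$ of each other, a contradiction.
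\end{proof}

\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

\begin{proof}
In $\mathcal T$, one fitted center covers two clusters while the other two share one, as in the bad local maxima of \citet{jin}. All limits are as $R\to\infty$ with $p$ fixed. Put $q=\Phi(-m)=20p$.

\textbf{The first step enters $\mathcal T$.} The midpoints of consecutive starting centers are $-R-m$ and $-m$. Consider $x=\theta_j^*+z$ with $z\ne-m$ fixed. For $j=1$, its responsibility concentrates on component 1. For $j\in\{2,3\}$, it concentrates on component $j-1$ if $z<-m$, and on component $j$ otherwise. By dominated convergence,
\[
\frac{\theta^{(1)}}R\to\Big(-\frac{2p^2+qp}{p^2+qp},\ -\frac{(1-q)p}{(1-q)p+q},\ 0\Big)=\Big(-\frac{22}{21},\ -\frac{1-q}{21-q},\ 0\Big).
\]
So $\theta^{(1)}$ lies in the interior of $\mathcal T$ for large $R$.

\textbf{EM maps $\mathcal T$ into its interior.} The following estimates are uniform over $\theta\in\mathcal T$. For $k\in\{2,3\}$, we have $\theta_k-\theta_1\ge0.8R$ and $(\theta_1+\theta_k)/2\in[-0.6R,-0.4R]$. Hence $\gamma_1(x)=O(e^{-0.08R^2})$ for $x\ge-0.3R$, and $1-\gamma_1(x)=O(e^{-0.08R^2})$ for $x\le-0.7R$.

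For $k\in\{2,3\}$ write $\gamma_k=(1-\gamma_1)\tilde\gamma_k$, where $\tilde\gamma_k=\gamma_k/(\gamma_2+\gamma_3)$. In each numerator and denominator of the update, we may replace $\gamma_1$ by the indicator that $x$ comes from one of the first two true components. By the bounds above and Gaussian tails, the additive error is $O(e^{-0.04R^2})$. In particular, the updated first center satisfies $\theta_1^+/R\to-1-p/(1+p)$, which lies in $(-1.1,-0.9)$.

Now let $\{k,l\}=\{2,3\}$ and $\nu=\E[z\tilde\gamma_k(z)]/\E\tilde\gamma_k(z)$, with $z\sim\mathcal N(0,1)$. To bound $|\nu|$ and its denominator, we may assume by reflection that $\Delta=\theta_k-\theta_l\ge0$. Stein's identity gives $\nu=\Delta\,\E[\tilde\gamma_k\tilde\gamma_l]/\E\tilde\gamma_k\in[0,\Delta]$. Also $\tilde\gamma_k\ge p/2$ to the right of $\theta_k-\Delta/2$, so
\[
\E\tilde\gamma_k\ge\tfrac p2\,\Phi(-0.1R+\Delta/2)\ge e^{-0.01R^2}
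\]
for large $R$. Therefore $\theta_k^+=\nu+o(1)$. If $\Delta\le0.08R$, then $\nu\le0.08R$. Otherwise,
\[
\nu\le0.08R+\frac{\phi(0.08R)}{\frac p2\Phi(-0.06R)}=0.08R+o(1).
\]
In both cases $|\theta_k^+|<0.1R$ for large $R$.

\textbf{Sample EM.} For fixed $R$, the uniform law of large numbers shows that the sample update converges to the population update uniformly on the compact set $\mathcal T\cup\{\theta^{(0)}\}$. The population image of this set is a compact subset of the interior of $\mathcal T$, which proves the claim for sample EM. Finally, as $p\to0$ we have $m\sim\sqrt{2\log(1/p)}$ and $\pi\sim p^2$.
\end{proof}

\section{Further Discussion}

\subsection{Limitations and Future Work}\label{app:lim}

\begin{itemize}
\item \textbf{Computation.} We have no efficient method for minimizing \eqref{eq:F}, so Theorem~\ref{thm:count} is a statistical statement. The low-degree lower bounds of \citet{even} for high-dimensional clustering suggest that polynomial-time methods may need more data. The training stage is efficient, but without the partition stage it needs a start as in Assumption~\ref{as:init}(b).
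\item \textbf{Model.} Our results concern Gaussian components with identity covariance. We do not treat the abstract mixture families allowed in the general statements of \citet{ibrahim}, or the unknown covariance allowed by \citet{bing}.
\item \textbf{Separation.} Our bounds match when $R\gtrsim\sqrt{\log(1/\pi)}$. For equal weights, this order of separation is necessary in general for estimating the centers from polynomially many samples \citep{regev}. We do not determine the cost of counting between this regime and that of \citet{gassiat}.
\item \textbf{Pooling and Constants.} The error in Theorem~\ref{thm:em}(ii) is optimal for a client's own sample. We do not analyze the further gain from averaging matched estimates across clients. Our constants are not optimized, and we report no experiments.
\end{itemize}

\end{document}
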